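\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Harmonic Pole Placement by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short and self-contained proof of the harmonic pole placement
theorem of Riedinger and Daafouz. As in the original statement, the
periodic state matrix is square integrable, the input matrix and the design
parameter are bounded, and the open loop and target spectra are disjoint.
Read column by column, the harmonic Sylvester equation splits into one
triangular system per harmonic, and the system of order zero is the
periodic differential Sylvester equation. Substitution and the product rule
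then show that the solution exists and is unique, bounded and block
Toeplitz. When it is invertible, it assigns the poles. As a complement, a
known sufficient condition for invertibility is proved under exact
controllability and disjointness of the spectra, with no half plane
restriction.
\end{abstract}

\section{Introduction}
Harmonic models turn a Linear Time Periodic (LTP) system into a time
invariant system acting on infinite sequences of Fourier coefficients
\cite{Wereley,Zhou,Blin}. Design methods based on matrix equations can then
be carried over to periodic systems. For pole placement, the relevant
method is the Sylvester equation approach of \cite{Bhattacharyya}, and its
harmonic version is due to Riedinger and Daafouz \cite[Theorem~4]{RD}.
Their theorem relates a harmonic Sylvester equation to a periodic
differential one, and derives a pole placing feedback from an invertible
solution.

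The proof in \cite{RD} calls three times on an adaptation of the proof of
\cite[Theorem~5]{Blin}, a result on Lyapunov equations: for the
equivalence of the two equations, for boundedness, and for the equation of
the inverse. That result rests in turn on the coincidence condition for
sliding Fourier decompositions and on the correspondence between time and
harmonic trajectories. The proof in \cite{RD} also uses the description of
bounded and of invertible block Toeplitz operators. Related equivalences
are given in \cite{RD2} for Floquet factorizations and in \cite{Vernerey}
for matrix inequalities with Toeplitz unknowns.

Here, we prove the whole theorem without any of these results. The
observation that makes this possible is that the two Sylvester equations
need not be translated into each other: the differential equation consists
of $n$ of the columns of the harmonic one. The spectral assumption solves
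for all columns by substitution, and the product rule identifies the
result.

The ingredients are classical. Column by column substitution is the
principle of the Bartels--Stewart algorithm \cite{Bartels}. It is applied
block by block to infinite-dimensional Sylvester equations in output
regulation \cite[Section~4.1]{Paunonen}. Harmonic state operators are
treated as unbounded operators on $\ell^2$ in \cite{Zhou}. The closest
argument we know in the harmonic setting is in the proof of
\cite[Theorem~6]{RD2}, where shifted generalized eigenvectors are assembled
into a Toeplitz matrix. Our contribution is to combine these ideas into a
direct proof.

Section II sets up the operators and the problem. Section III contains the
theorem and its proof, followed by a complement on invertibility that the
proof does not use. Section IV treats an example in closed form.

{\bf Notation: }We write $j$ for the imaginary unit, $T>0$ for the period
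and $\omega:=2\pi/T$. The symbols $Id_n$ and $\mathcal I$ stand for the
identity matrices of size $n$ and of infinite size, $e_1,\dots,e_n$ for the
canonical basis of $\mathbb C^n$, $M^*$ for the adjoint of $M$, $\otimes$
for the Kronecker product and $\sigma$ for the spectrum. The spaces $L^p$
consist of $T$-periodic functions, and $\|\cdot\|$ is the $L^2$ norm for
the measure $dt/T$ on one period. Solutions of differential equations are
absolutely continuous and satisfy the equation almost everywhere
(Carath\'eodory sense).

\section{Preliminaries and problem formulation}
We identify $x\in L^2$ with its sequence $(x_k)\in\ell^2$ of Fourier
coefficients. The canonical basis of $\ell^2(\mathbb C^n)$ then becomes
$$\varphi_{i,k}(t):=e^{j\omega kt}e_i,\qquad
1\le i\le n,\quad k\in\mathbb Z.$$

\begin{definition}
For a matrix function $F\in L^2$, the block Toeplitz matrix $\mathcal T(F)$
is defined by $(\mathcal T(F)x)_k:=\sum_{l}F_{k-l}x_l$. We set
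$\mathcal N:=Id_n\otimes diag(j\omega k,\ k\in\mathbb Z)$ and, when $F$ is
$n\times n$,
$$\mathcal L_F:=\mathcal T(F)-\mathcal N.$$
\end{definition}
\smallskip

By Parseval's identity, $\mathcal T(F)x$ is the sequence of Fourier
coefficients of $Fx\in L^1$. Thus $\mathcal T(F)$ is multiplication by $F$,
and it is bounded if $F\in L^\infty$.

Let $\mathcal D$ be the space of $T$-periodic, absolutely continuous
functions with derivative in $L^2$. Its elements are bounded, so it is
stable under products, and it contains the reciprocal of each of its
nowhere vanishing scalar elements. It is the natural domain of
$\mathcal L_F$: for $x\in L^2$,
\begin{equation}\label{dom}
\begin{gathered}
\mathcal L_Fx\in\ell^2\iff x\in\mathcal D,\\
\text{and then}\quad \mathcal L_Fx=Fx-\dot x.
\end{gathered}
\end{equation}
For $x\in\mathcal D$, this is integration by parts. Conversely, if
$y:=\mathcal L_Fx\in\ell^2$, the function $Fx-y\in L^1$ has Fourier
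coefficients $j\omega kx_k$, so $x$ is a periodic primitive of it. Hence
$x$ is bounded and $\dot x=Fx-y\in L^2$. As usual,
$\mu\notin\sigma(\mathcal L_F)$ means that $\mathcal L_F-\mu$ is a
bijection from $\mathcal D$ onto $L^2$ with a bounded inverse.

For a constant matrix $\Lambda$ with eigenvalues $\lambda_i$, the operator
$\mathcal L_\Lambda=\Lambda\otimes\mathcal I-\mathcal N$ acts on the $k$-th
coefficient by $\Lambda-j\omega k\,Id_n$. Therefore
\begin{equation}\label{spec}
\sigma(\mathcal L_\Lambda)=
\{\lambda_i-j\omega k:\ 1\le i\le n,\ k\in\mathbb Z\}.
\end{equation}
Indeed, these numbers are eigenvalues, and for any other $\mu$ the matrices
$(\Lambda-(j\omega k+\mu)Id_n)^{-1}$ exist and are $O(1/|k|)$ as
$|k|\to\infty$.

Throughout the paper, we consider the LTP system
\begin{equation}\label{ltp}
\dot x=A(t)x+B(t)u,\qquad A\in L^2,\quad B\in L^\infty,
\end{equation}
with $A$ of size $n\times n$ and $B$ of size $n\times m$. With
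$\mathcal A:=\mathcal T(A)$ and $\mathcal B:=\mathcal T(B)$, its harmonic
model is
$$\dot X=(\mathcal A-\mathcal N)X+\mathcal BU.$$
The problem is to find a gain $K\in L^\infty$ such that the feedback
$U=-\mathcal T(K)X$, which is the harmonic form of $u=-K(t)x$, gives the
closed loop the poles \eqref{spec} for a prescribed $\Lambda$.

\section{Main result}
\subsection{Harmonic pole placement}
Fix an $m\times n$ function $G\in L^\infty$ and let
$\mathcal G:=\mathcal T(G)$. The harmonic and differential Sylvester
equations are
\begin{align}
(\mathcal A-\mathcal N)\mathcal P
-\mathcal P(\Lambda\otimes\mathcal I-\mathcal N)&=\mathcal B\mathcal G,
\label{H}\\
AP-P\Lambda-BG&=\dot P.\label{D}
\end{align}
By a solution of \eqref{H}, we mean any infinite matrix with columns in
$\ell^2$ that satisfies it entry by entry. This includes every bounded
operator solution, and no Toeplitz structure is assumed.

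\begin{theorem}\label{main}
Let $A\in L^2$ and $B,G\in L^\infty$. Let $\Lambda$ be an $n\times n$
triangular matrix, for instance a Jordan normal form, such that
\begin{equation}\label{hyp}
\sigma(\mathcal A-\mathcal N)\cap
\sigma(\Lambda\otimes\mathcal I-\mathcal N)=\emptyset.
\end{equation}

(i) Equation \eqref{D} has a unique $T$-periodic solution $P$, equation
\eqref{H} has a unique solution $\mathcal P$, and
$\mathcal P=\mathcal T(P)$. This operator is bounded on $\ell^2$, maps
$\mathcal D$ into $\mathcal D$ and satisfies \eqref{H} on all of
$\mathcal D$.

(ii) $\mathcal P$ is invertible if and only if $\det P(t)\ne0$ for all $t$.
In that case, $P^{-1}$ is $T$-periodic and absolutely continuous,
$K:=GP^{-1}\in L^\infty$, and the operators
$\mathcal P^{-1}=\mathcal T(P^{-1})$ and
$\mathcal K:=\mathcal G\mathcal P^{-1}=\mathcal T(K)$ are bounded.

(iii) If $\mathcal P$ is invertible, then
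\begin{gather}
\mathcal P^{-1}(\mathcal A-\mathcal N-\mathcal B\mathcal K)\mathcal P
=\Lambda\otimes\mathcal I-\mathcal N,\label{sim}\\
\tfrac{d}{dt}P^{-1}=-P^{-1}(A-BK)+\Lambda P^{-1}\quad a.e.\label{inv}
\end{gather}
The poles of the harmonic model under $U=-\mathcal KX$ are given by
\eqref{spec}, and $z:=P^{-1}x$ turns \eqref{ltp} with $u=-Kx$ into
$\dot z=\Lambda z$.
\end{theorem}
\smallskip

\begin{proof}
(i) Let $\lambda_i:=\Lambda_{ii}$ and let $p_{i,k}$ be the column of index
$(i,k)$ of the unknown $\mathcal P$. Since
$$\mathcal L_\Lambda\varphi_{i,k}=(\lambda_i-j\omega k)\varphi_{i,k}
+\sum_{l\ne i}\Lambda_{li}\varphi_{l,k},$$
the column of index $(i,k)$ of \eqref{H} reads
\begin{equation}\label{col}
(\mathcal L_A-\lambda_i+j\omega k)\,p_{i,k}
=BG\varphi_{i,k}+\sum_{l\ne i}\Lambda_{li}\,p_{l,k}.
\end{equation}
By \eqref{dom}, this forces $p_{i,k}\in\mathcal D$. By \eqref{spec} and
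\eqref{hyp}, the operator on the left is a bijection from $\mathcal D$ onto
$L^2$. As $\Lambda$ is triangular, for each $k$ the $n$ equations
\eqref{col} determine the $p_{i,k}$ one after the other. So \eqref{H} has
exactly one solution.

For $k=0$, the equations \eqref{col} are the $n$ columns of \eqref{D}, with
$P=[p_{1,0},\dots,p_{n,0}]$. Any periodic solution of \eqref{D} is bounded,
hence has its derivative in $L^2$ and its columns in $\mathcal D$. So
\eqref{D} has exactly one periodic solution $P$, and $\mathcal T(P)$ is
bounded. For $y\in\mathcal D$, we have $Py\in\mathcal D$, and the product
rule gives
\begin{equation}\label{prod}
\mathcal L_A(Py)-P\mathcal L_\Lambda y=(AP-P\Lambda-\dot P)y.
\end{equation}
The right hand side equals $BGy$. Thus $\mathcal T(P)$ solves \eqref{H} on
$\mathcal D$, in particular on each $\varphi_{i,k}$, and it is the solution
$\mathcal P$.

(ii) Suppose that $P(t_0)v=0$ with $|v|=1$. Let $y_\varepsilon$ equal $v$
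on $[t_0,t_0+\varepsilon]$ and $0$ on the rest of the period. By
continuity,
\begin{equation}\label{bump}
\frac{\|Py_\varepsilon\|}{\|y_\varepsilon\|}\le
\max_{t\in[t_0,t_0+\varepsilon]}|P(t)v|\longrightarrow0
\quad(\varepsilon\to0).
\end{equation}
Then $\mathcal P$ is not invertible, because the inverse of a bounded
bijection of $\ell^2$ is bounded. Conversely, if $\det P$ has no zero,
Cramer's rule shows that the entries of $P^{-1}$ are in $\mathcal D$, hence
bounded. Multiplication by $P^{-1}$ is then a bounded inverse of
$\mathcal P$ that preserves $\mathcal D$. The claims on $K$ and
$\mathcal K$ follow.

(iii) Substituting $\mathcal G=\mathcal K\mathcal P$ in \eqref{H} gives
\eqref{sim}. As $\mathcal P\mathcal D=\mathcal D$, this is a similarity
including the domains, so the closed loop spectrum is \eqref{spec}.
Substituting $G=KP$ in \eqref{D} gives $\dot P=(A-BK)P-P\Lambda$, and
\eqref{inv} follows from $\frac{d}{dt}P^{-1}=-P^{-1}\dot PP^{-1}$. Finally,
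if $\dot x=(A-BK)x$, then \eqref{inv} yields
$\dot z=(\frac{d}{dt}P^{-1})x+P^{-1}\dot x=\Lambda z$.
\end{proof}

\begin{remark}
Theorem~\ref{main} contains all of \cite[Theorem~4]{RD}. In particular, (i)
says that $\mathcal P$ is the unique solution of \eqref{H} if and only if
it is the Toeplitz matrix of the periodic solution of \eqref{D}. The exact
controllability assumed in \cite{RD} is not needed, and uniqueness holds
among all matrices with columns in $\ell^2$.
\end{remark}

\begin{remark}
For two unbounded operators, disjoint spectra do not in general guarantee a
bounded solution of the Sylvester equation, see \cite{Arendt}. Above, no
estimate uniform in $k$ is required: boundedness comes from \eqref{prod}
and the continuity of $P$.
\end{remark}

\begin{remark}
Let $\Phi$ be the transition matrix of $A$. By variation of constants,
solving $(\mathcal L_A-\mu)x=y$ in $\mathcal D$ reduces to a linear system
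for $x(0)$ with matrix $Id_n-e^{-\mu T}\Phi(T,0)$. Hence
$\sigma(\mathcal L_A)$ consists of eigenvalues, and \eqref{hyp} says that
no $e^{\lambda_iT}$ is an eigenvalue of $\Phi(T,0)$.
\end{remark}

\subsection{A sufficient condition for invertibility}
A choice of $G$ and $\Lambda$ that makes $\mathcal P$ invertible is
proposed in \cite[Theorem~5]{RD}. The proof written there takes the open
loop poles in the right half plane and the target poles in the left half
plane. With Theorem~\ref{main}, the general case follows from the classical
inertia argument for periodic Lyapunov equations \cite{Shayman,Bolzern}.

Let $(V,J)$ be a Floquet factorization of $A$, that is, $J$ is a Jordan
normal form and $V$ is a $T$-periodic, pointwise invertible solution of
$\dot V=AV-VJ$. We use the standard criterion \cite[Section~4.1]{Curtain}:
if $\mathcal L$ generates a $C_0$-semigroup on a Hilbert space and
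$\mathcal C$ is bounded, then $(\mathcal L,\mathcal C)$ is exactly
controllable at time $h$ if and only if, for some $\delta>0$,
\begin{equation}\label{gram}
\int_0^he^{\tau\mathcal L}\mathcal C\mathcal C^*e^{\tau\mathcal L^*}d\tau
\ge\delta\mathcal I.
\end{equation}

\begin{theorem}\label{suff}
Assume that $(\mathcal A-\mathcal N,\mathcal B)$ is exactly controllable at
some time. Let $G:=(V^{-1}B)^*$ and $\Lambda:=-J^*-\alpha Id_n$, where
$\alpha$ is any real number such that \eqref{hyp} holds. Then $\mathcal P$
is invertible.
\end{theorem}
\smallskip

\begin{proof}
Put $C:=V^{-1}B$ and $M:=J+\frac\alpha2Id_n$. The change of unknown $P=VR$
turns \eqref{D} into
\begin{equation}\label{lyap}
\dot R=MR+RM^*-CC^*.
\end{equation}
By Theorem~\ref{main}, this equation has only one periodic solution. As
$R^*$ is also one, $R$ is Hermitian.

Identity \eqref{prod}, with $(V,J)$ in place of $(P,\Lambda)$, gives
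$\mathcal L_A\mathcal T(V)=\mathcal T(V)\mathcal L_J$. So
$(\mathcal L_J,\mathcal T(C))$ satisfies \eqref{gram} for some $h$, which
we enlarge to a multiple of $T$. Define the continuous periodic functions
$$W_\gamma(t):=\int_0^he^{\gamma\tau}e^{J\tau}(CC^*)(t-\tau)\,
e^{J^*\tau}d\tau.$$
Since $(e^{\tau\mathcal L_J}y)(t)=e^{J\tau}y(t-\tau)$, the operator in
\eqref{gram} is multiplication by $W_0$. The test \eqref{bump}, applied to
$W_0$, shows that $W_0(t)$ is nonsingular for every $t$. Thus
$W_\alpha(t)\ge e^{-|\alpha|h}W_0(t)>0$.

Integrating \eqref{lyap} over $[t-h,t]$ and using periodicity, we get
$$e^{Mh}R(t)e^{M^*h}=R(t)+W_\alpha(t).$$
The right hand side is positive definite on the span of the eigenvectors of
$R(t)$ with nonnegative eigenvalues. If $R(t)$ were singular, it would
therefore have more positive eigenvalues than $R(t)$. The left hand side is
congruent to $R(t)$, so this contradicts Sylvester's law of inertia. Hence
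$P(t)=V(t)R(t)$ is nonsingular for all $t$, and Theorem~\ref{main}(ii)
applies.
\end{proof}

\section{Illustrative example}
Take $n=m=1$, $T=2\pi$, $\theta(t):=|\sin t|^{2/3}$ and
$$\dot x=(1+\dot\theta(t))x+e^{\theta(t)}u.$$
The coefficient $A=1+\dot\theta$ lies in $L^2$ but not in $L^\infty$. A
Floquet factorization is $(V,J)=(e^\theta,1)$, so the open loop poles are
$1+j\mathbb Z$. We choose $\Lambda:=-1$, which satisfies \eqref{hyp}, and
$G(t):=1+\beta\cos t$ with $\beta$ real.

With $P=e^\theta r$, equation \eqref{D} becomes $\dot r=2r-G$, whose
periodic solution is
$$r(t)=\frac12+\frac\beta5(2\cos t-\sin t).$$
By Theorem~\ref{main}, $\mathcal T(e^\theta r)$ is the only solution of
\eqref{H}, and it is invertible exactly when $|\beta|<\sqrt5/2$. In this
range, $K=e^{-\theta}G/r$ gives $A-BK=-1+\dot P/P$. The closed loop
solutions are the multiples of $P(t)e^{-t}$, and the poles are
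$-1+j\mathbb Z$. The value $\beta=0$ is the choice made in
Theorem~\ref{suff} with $\alpha=0$.

\section{Conclusion}
For $A\in L^2$, $B,G\in L^\infty$ and disjoint spectra, the harmonic
Sylvester equation is a family of triangular systems, one of which is the
differential Sylvester equation. Solving them by substitution and applying
the product rule gives existence, uniqueness, boundedness and Toeplitz
structure together. When the solution is invertible, pole placement follows
from the identity $G=KP$. Under exact controllability, Theorem~\ref{suff}
gives one family of designs for which this is the case. We do not
characterize all the pairs $(G,\Lambda)$ that lead to an invertible
solution, a question raised in \cite{RD}.

\begin{thebibliography}{99}
\bibitem{Arendt} W. Arendt, F. R\"abiger and A. Sourour, ``Spectral
properties of the operator equation $AX+XB=Y$,'' \emph{Quart. J. Math.
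Oxford}, vol. 45, 1994.
\bibitem{Bartels} R. H. Bartels and G. W. Stewart, ``Solution of the matrix
equation $AX+XB=C$,'' \emph{Comm. ACM}, vol. 15, 1972.
\bibitem{Bhattacharyya} S. P. Bhattacharyya and E. de Souza, ``Pole
assignment via Sylvester's equation,'' \emph{Systems \& Control Letters},
vol. 1, 1982.
\bibitem{Blin} N. Blin, P. Riedinger, J. Daafouz, L. Grimaud and P. Feyel,
``Necessary and sufficient conditions for harmonic control in continuous
time,'' \emph{IEEE Trans. Automat. Control}, vol. 67, pp. 4013--4028, 2022.
\bibitem{Bolzern} P. Bolzern and P. Colaneri, ``The periodic Lyapunov
equation,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 9, pp. 499--512, 1988.
\bibitem{Curtain} R. F. Curtain and H. Zwart, \emph{An Introduction to
Infinite-Dimensional Linear Systems Theory}, Springer, 1995.
\bibitem{Paunonen} L. Paunonen and S. Pohjolainen, ``The internal model
principle for systems with unbounded control and observation,''
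arXiv:1409.1773, 2014.
\bibitem{RD} P. Riedinger and J. Daafouz, ``Harmonic pole placement,''
arXiv:2203.09140, 2022.
\bibitem{RD2} P. Riedinger and J. Daafouz, ``Solving infinite-dimensional
harmonic Lyapunov and Riccati equations,'' arXiv:2203.09774, 2022.
\bibitem{Shayman} M. A. Shayman, ``Inertia theorems for the periodic
Lyapunov equation and periodic Riccati equation,'' \emph{Systems \& Control
Letters}, vol. 4, 1984.
\bibitem{Vernerey} F. Vernerey, P. Riedinger and J. Daafouz, ``A TBLMI
framework for harmonic robust control,'' arXiv:2311.05934, 2023.
\bibitem{Wereley} N. M. Wereley, \emph{Analysis and Control of Linear
Periodically Time Varying Systems}, Ph.D. thesis, MIT, 1990.
\bibitem{Zhou} J. Zhou, T. Hagiwara and M. Araki, ``Stability analysis of
continuous-time periodic systems via the harmonic analysis,'' \emph{IEEE
Trans. Automat. Control}, vol. 47, no. 2, 2002.
\end{thebibliography}

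\end{document}
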